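# One Shared Variable Breaks Lifted MAP Inference in Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference in a Markov logic network (MLN) takes time polynomial in the domain size if no two atoms of a formula share a variable. We ask how much sharing this guarantee tolerates. Assuming ETIME ≠ NETIME, we show that one shared variable is already too much. There is a fixed MLN, with no evidence and no self-joins, whose clauses have two literals and one shared variable, and whose MAP value cannot be computed in polynomial time. Hardness also holds, with self-joins, for MLNs that see only the row and column sums of relations between two separate domains. The main tool for this case is a rigidity lemma: finitely many equations on row and column sums can force a linear order.

We then classify sharing patterns of arbitrary arity. The MLNs that use a given set of joins, together with self-joins on the same keys, are all domain liftable exactly when those joins contain no inversion. The same boundary separates exact marginal inference from inapproximability.

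## 1 Introduction

Lifted inference algorithms exploit the interchangeability of objects in a relational model. Their benchmark is *domain liftability*, which means running time polynomial in the number of objects [15]. Sarkhel, Venugopal, Singla and Gogate [14] proved that MAP inference is domain liftable for *non-shared* MLNs, in which no variable occurs twice in a formula. If there are also no self-joins, they showed that some MAP solution is uniform, meaning that each predicate is everywhere true or everywhere false. They handle shared terms by grounding them, which gives up the polynomial bound.

Their result suggests measuring a formula by its number of *shared* variables. The first case it leaves open is one shared variable per formula, and there is reason to expect this case to be easy. A non-shared MLN sees only how many tuples each relation has. With one shared variable, it sees only how many tuples contain each object. No such formula can compare two relations on a pair of objects, or state symmetry or transitivity. Moreover, for a single 0/1 matrix, any objective that applies one function to every row sum and another to every column sum can be optimized in polynomial time [5].

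Our key result is that this case is hard. Assuming ETIME ≠ NETIME, we prove the following.

1. MAP inference is not liftable for two-literal clauses with one shared variable and no self-joins (Theorem 1). These are the smallest clauses in which two atoms share anything.
2. It is not liftable for formulas with one shared variable even if every predicate relates one fixed domain to a second, separate domain (Theorem 2).
3. The second construction is the only obstruction. For each pattern of joins, closed under self-joins on its keys, either the construction embeds or all MLNs with that pattern are liftable (Theorem 4).

Earlier evidence-free lower bounds use much more sharing. Jaeger [3], for marginals, and Kuželka and Wang [7], for relational marginal polytopes, start from an arbitrary Skolemized sentence. Beame et al. [1] prove hardness of counting for three-variable logic. Kuang et al. [6] prove it for two-variable logic with two built-in linear orders. We follow their route from orders to grids to tilings, but must produce both the orders and the communication between objects from degree counts alone.

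Onn [12] recently showed that optimizing over row and column sums is NP-hard when each row and column has its own cost function. That reduction stores the instance in those functions. Here all objects are interchangeable and the only input is the domain sizes. Lovász and Szegedy [10] force a staircase in a graph limit using a condition on four-cycles, which is unavailable with one shared variable.

The notion of inversion is adapted from probabilistic databases [2, 4], where the hard instances are supplied as data. Our matching algorithm is a conventional dynamic program, and the contribution lies in the lower bounds.

Section 2 fixes notation. Section 3 treats one shared variable, Section 4 extends the results to general sharing patterns and to marginals, and Section 5 concludes.

## 2 Notation and Preliminaries

We write $[n]=\{0,\dots,n-1\}$.

### 2.1 Markov Logic

An MLN is a finite set of quantifier-free formulas $f_i$ with rational weights $w_i$. Predicates have positive arity, and each argument position has a finite domain. There are no constants, function symbols, equality or evidence. No variable occurs twice within one atom.

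A variable is *shared* in a formula if it occurs in two or more atoms. A formula has a *self-join* if a predicate occurs in it twice.

Let $N(f,\omega)$ be the number of groundings of $f$ that are true in the world $\omega$. The probability of $\omega$ is proportional to $\exp\sum_i w_iN(f_i,\omega)$.

### 2.2 MAP Inference

MAP inference maximizes $\sum_iw_iN(f_i,\omega)$. It is *liftable* for a fixed MLN if it can be done in time polynomial in the domain sizes. Equivalently, it minimizes an *energy*
$$\Phi(\omega)=P-\sum_iw_iN(f_i,\omega),$$
where $P$ is any fixed rational polynomial in the domain sizes.

We say that an MLN *encodes* a set $\Lambda\subseteq\mathbb N$ if it has an energy with nonnegative integer values, and a choice of domain sizes given by polynomials in $r$, such that
$$\min_\omega\Phi(\omega)=0\iff r\in\Lambda\qquad\text{for all large }r.$$

ETIME and NETIME denote deterministic and nondeterministic time $2^{O(\ell)}$ on inputs of length $\ell$. For an integer $r$ written in binary, this is time $r^{O(1)}$. Hence MAP inference is not liftable for any MLN that encodes a set in NETIME ∖ ETIME.

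### 2.3 Tilings

A *tiling system* consists of a finite set of tiles, the allowed horizontal and vertical pairs of neighbors, and the tiles allowed along each of the four sides of a rectangle. The following fact is standard.

**Lemma 1.** *For every $\Lambda\in$ NETIME there are a tiling system and an integer $c$ with this property. For all large $r$, with $m=5r^c$, the rectangle of width $m$ and height $m^2$ has a tiling if and only if $r\in\Lambda$.*

*Proof.* Consider a nondeterministic one-tape machine started on $m$ blank cells with marked ends. It computes $m$ in binary in $O(m\log m)$ steps by carrying a counter along the tape. It recovers $r$, and runs a one-tape machine for $\Lambda$ in time and space $r^{O(1)}$. On acceptance it returns to the left end and idles. For large $c$, it needs at most $m$ cells and fewer than $m^2$ steps.

Apply the usual tableau construction [9, §7.2], in which rows are successive configurations. The side conditions enforce the end markers, the initial configuration and acceptance. □

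## 3 MAP Inference with One Shared Variable

**Definition 1.** *An MLN is **one-shared** if each formula has at most one shared variable.*

For example, $\mathtt R(x,y)\vee\mathtt S(y,z)$ is one-shared, whereas $\mathtt R(x,y)\vee\mathtt S(x,y)$ is not.

### 3.1 Computing with Ranks

We first give a hard problem in which every equation concerns a single object. Objects interact only by competing for ranks.

**Definition 2.** *A **rank system** has finitely many rank symbols $\pi_i$, bit symbols $\beta_j$ and equations. Each equation sets to zero a fixed integer combination of the terms $\pi_i$, $d\beta_j$ and $d$, where $d$ ranges over the symbols $1,m,n$. A **solution at $(n,m)$** consists of an $n$-element set $V$, bijections $\pi_i:V\to[n]$ and maps $\beta_j:V\to\{0,1\}$ that satisfy every equation at every $v\in V$.*

**Lemma 2.** *For every tiling system there is a rank system that is solvable at $(m^3,m)$ if and only if the rectangle of width $m$ and height $m^2$ has a tiling.*

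*Proof.* Let $n=m^3$. Use a rank $\pi_0$ to identify $V$ with $[n]$, viewed as the cells of the rectangle listed row by row. Each gadget below uses fresh auxiliary symbols, and $d$ is $1$ or $m$.

*Boolean operations.* The equation $\beta+\gamma=1$ defines negation, and $\beta+\beta'=2\gamma+\gamma'$ defines $\gamma=\beta\wedge\beta'$. We can therefore impose any Boolean condition on the bits of a cell.

*Boundaries.* For a fresh rank $\tau$, impose
$$\tau=\pi_0-d+n\cdot\mathit{first}_d.$$
Since $\tau$ takes values in $[n]$, the bit $\mathit{first}_d$ holds exactly at the cells $i<d$. With this choice $\tau$ is a cyclic shift, hence a bijection. Likewise, $\tau'=\pi_0+d-n\cdot\mathit{last}_d$ marks the cells $i\ge n-d$.

*Messages.* Let $a,b$ be bits that are never both $1$ at a cell, and extend them by zero outside $[n]$. We claim that
$$\tau=\pi_0+da-db \tag{1}$$
is a permutation of $[n]$ if and only if $b(i+d)=a(i)$ for all integers $i$.

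If the condition holds, $\tau$ is a product of disjoint swaps. Conversely, suppose $\tau$ is a permutation, and extend it by the identity outside $[n]$. It preserves residue classes modulo $d$. Within a class, equally many points cross the gap between $i$ and $i+d$ in each direction. Only $i$ can cross upward and only $i+d$ can cross downward, so $a(i)=b(i+d)$.

*Shifts.* Given a bit $\beta$, take two pairs $(a_0,b_0)$ and $(a_1,b_1)$ as in (1), and impose
$$a_0+a_1=(\beta\wedge\neg\mathit{last}_d),\qquad \beta^{(d)}=b_0+b_1.$$
These force $\beta^{(d)}(i)=\beta(i-d)$ for $i\geq d$, and $\beta^{(d)}(i)=0$ otherwise. They can be satisfied for every $\beta$: use $a_s$ on the cells with $\lfloor i/d\rfloor\equiv s\pmod 2$, so that $a_s$ and $b_s$ have disjoint supports.

*The tiling.* Store each cell's tile in bits. The condition $\mathit{col}=\mathit{first}_1\vee\mathit{col}^{(m)}$ makes $\mathit{col}$ true exactly on the first column. By shifting, cell $i$ can read the tiles at $i-1$ and $i-m$. Require the following:

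- Where $\mathit{col}$ fails, the tiles at $i-1$ and $i$ match horizontally.
- Where $\mathit{first}_m$ fails, the tiles at $i-m$ and $i$ match vertically.
- Where $\mathit{col}$, $\mathit{first}_m$, $\mathit{last}_m$ or $\mathit{last}_1$ holds, the tile is allowed on the left, bottom, top or right side, respectively.
- Where $\mathit{col}\wedge\neg\mathit{first}_1$ holds, the tile at $i-1$ is allowed on the right side.

These are exactly the tiling conditions. □

### 3.2 One-Shared MLNs without Self-Joins

For a binary relation on $V$, let the *score* $s(v)$ be the out-degree of $v$ minus its in-degree.

**Example 1.** Give weight $1$ to $\mathtt R(v,y)\wedge\mathtt R'(v,z)$ and $\mathtt R(y,v)\wedge\mathtt R'(z,v)$. Give weight $-1$ to $\mathtt R(v,y)\wedge\mathtt R'(z,v)$ and $\mathtt R(y,v)\wedge\mathtt R'(v,z)$. A world then has weight $\sum_vs(v)s'(v)$, which is $0$ for every uniform assignment. By the next lemma and Cauchy–Schwarz, the MAP value is $(n^3-n)/3$, and every MAP solution gives the $n$ objects distinct scores.

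The lemma is the classical score bound for tournaments [8], stated for arbitrary relations.

**Lemma 3.** *Every binary relation on $n$ objects satisfies $\sum_vs(v)^2\le(n^3-n)/3$. Equality holds if and only if $(s+n-1)/2$ is a bijection onto $[n]$.*

*Proof.* Sort the scores as $s_1\ge\dots\ge s_n$, and put $t_k=n+1-2k$. Arcs inside a set contribute nothing to its total score, so $\sum_{i\le k}s_i\le k(n-k)=\sum_{i\le k}t_i$. Thus $D_k=\sum_{i\le k}(t_i-s_i)$ is nonnegative, and $D_n=0$. Summation by parts gives
$$\sum_k(t_k^2-s_k^2)=\sum_{k<n}D_k(2+s_k-s_{k+1})\ge0,$$
with equality exactly when every $D_k$ is zero. Finally, $\sum_k t_k^2=(n^3-n)/3$. □

We would like to charge each object the square of its error in each equation, but squares create self-joins. We instead multiply the errors of two copies of the system, and use Lemma 3 to make the copies agree.

**Theorem 1.** *Every $\Lambda\in$ NETIME is encoded by an MLN with two domains, predicates of arity at most two, positive integer weights and no self-joins, in which each formula is a clause with two literals and exactly one shared variable.*

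*Proof.* Take the rank system given by Lemmas 1 and 2, and domains $V,W$ of sizes $n,m$. For each rank introduce a predicate $\mathtt R_i$ on $V\times V$, with score $s_i$. For each bit introduce $\mathtt E_{j,1}$ on $V$, $\mathtt E_{j,m}$ on $V\times W$ and $\mathtt E_{j,n}$ on $V\times V$.

Let $e_{j,d}(v)\in\{0,\dots,d\}$ count the true groundings of $\mathtt E_{j,d}$ with first argument $v$. Let $z(v)$ be the vector of all $s_i(v)$ and $e_{j,d}(v)$. Introduce a primed copy of every predicate, with corresponding vector $z'(v)$.

Double each equation of the system, and substitute $s_i+n-1$ for $2\pi_i$ and $e_{j,d}$ for $d\beta_j$. This gives equations $L(z)=0$, where each $L$ is a fixed integer combination of $1,m,n$ and the coordinates of $z$. Let $C$ be the sum, over all $L$, of the squared coefficients of those coordinates. Define
$$\begin{aligned}
S&=\sum_i\Big(\frac{n^3-n}{3}-\sum_vs_is_i'\Big),\\
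T&=\sum_{j,d,d'}\sum_v\Big(e_{j,d}\,(d'-e'_{j,d'})+(d-e_{j,d})\,e'_{j,d'}\Big),\\
\Phi&=\sum_L\sum_vL(z)L(z')+(C+1)(S+T).
\end{aligned}$$

*The MLN.* Call the number of true groundings of a literal with $v$ in a specified position a *degree* of $v$. Both $e_{j,d}$ and $d-e_{j,d}$ are degrees, so each of $1,m,n$ is a sum of two degrees. Hence $\Phi$ is a polynomial in $n$ plus a fixed integer combination of sums $\sum_vg(v)g'(v)$, with $g$ an unprimed degree and $g'$ a primed degree.

Each such sum counts the false groundings of a clause with one unprimed literal and one primed literal that share only $v$. Giving that clause the coefficient of the sum as its weight makes $\Phi$ an energy. To make the weights positive, add the same large integer to all four sign patterns of each clause. This changes the weights of all worlds equally.

*Nonnegativity.* By Lemma 3, the $i$-th term of $S$ is at least $\frac12\sum_v(s_i-s_i')^2$. All terms of $T$ are nonnegative, and those with $d=d'$ satisfy
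$$e(d-e')+(d-e)e'=(e-e')^2+e(d-e)+e'(d-e')\ge(e-e')^2.$$
Therefore
$$\sum_v\|z-z'\|^2\le2(S+T). \tag{2}$$
Now $2L(z)L(z')=L(z)^2+L(z')^2-(L(z)-L(z'))^2$. Also, $\sum_L(L(z)-L(z'))^2\le C\|z-z'\|^2$ by Cauchy–Schwarz. With (2), these give
$$\Phi\ge\tfrac12\sum_L\sum_vL(z)^2+S+T\ge0.$$

*Zero energy.* Suppose $\Phi=0$. Then $S=T=0$, every $L(z)$ vanishes, and $z=z'$ by (2). By Lemma 3, each $\pi_i=(s_i+n-1)/2$ is a bijection onto $[n]$. Put $\beta_j=e_{j,1}$. The terms of $T$ with $d=1$ force $e_{j,d'}=d'\beta_j$. So the $\pi_i$ and $\beta_j$ solve the rank system.

Conversely, given a solution, let $\mathtt R_i(v,v')$ mean $\pi_i(v)>\pi_i(v')$, and give every grounding of $\mathtt E_{j,d}$ with first argument $v$ the value $\beta_j(v)$. Treat the primed copies identically. Then $\Phi=0$. □

### 3.3 One-Shared MLNs over Two Separate Domains

Scores compare the in-degree and out-degree of the same object. A relation such as $\mathtt{Takes}(\textit{student},\textit{course})$ allows no such comparison. We now force ranks using row sums and column sums that are never compared in this way.

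The idea is to let the two sides correct each other. Five copies of a coarse ranking of the columns, placed end to end, give a ranking of the rows with smaller error. The same is done in the other direction, so both errors must vanish.

**Definition 3.** *Let $|X|=|Y|=n=5h$, and let $p:X\to[n]$ and $q:Y\to[n]$ be arbitrary maps. Put*
$$X_b=\{x:\lfloor p(x)/h\rfloor=b\},\qquad u(x)=p(x)\bmod h,\qquad w(y)=\lfloor q(y)/5\rfloor.$$
*We say that $q$ **supports** $p$ if the following hold for each $b\in[5]$:*

1. *$|X_b|=h$ and $\sum_{x\in X_b}u(x)^2=\sum_{i\in[h]}i^2$.*
2. *$\sum_yw(y)(w(y)+1)=5\sum_{i\in[h]}i(i+1)$.*
3. *Some 0/1 matrix on $X\times Y$ has row sums $5u(x)$ on $X_b$, row sums $0$ elsewhere, and column sums $h-1-w(y)$.*

**Lemma 4 (rigidity).** *The maps $p$ and $q$ support each other if and only if both are bijections.*

*Proof.* For bijections, conditions 1 and 2 are immediate. For condition 3, put a $1$ at $(x,y)$ exactly when $x\in X_b$ and $w(y)<u(x)$.

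For the converse, define
$$\Delta_p(t)=|\{x:p(x)<t\}|-t,\qquad\|\Delta_p\|^2=\sum_{t=1}^n\Delta_p(t)^2,$$
and likewise for $q$. We show that
$$q\text{ supports }p\quad\Longrightarrow\quad\|\Delta_p\|^2\le\tfrac45\|\Delta_q\|^2. \tag{3}$$
Applying (3) in both directions gives $\Delta_p=\Delta_q=0$, so both maps are bijections.

Fix $b$, and sort the values of $u$ on $X_b$ as $u_0\le\dots\le u_{h-1}$. Put $\delta_b=(\sum_i(u_i-i)^2)^{1/2}$ and $D_i=\Delta_q(5i)$ for $i\in[h]$. Exactly $5i+D_i$ columns have $w(y)<i$.

In the matrix of condition 3, give each $1$ in row $x$ the weight $u(x)$. The total weight is $5\sum_i u_i^2$. Column $y$ contributes at most the sum of the $h-1-w(y)$ largest $u_i$, as in the easy half of the Gale–Ryser theorem [13]. Hence
$$5\sum_iu_i^2\le\sum_y\sum_{i>w(y)}u_i=\sum_iu_i(5i+D_i). \tag{4}$$

Next,
$$\sum_ii(5i+D_i)=\sum_y\sum_{w(y)<i<h}i=\tfrac12\sum_y\big(h(h-1)-w(y)(w(y)+1)\big).$$
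By condition 2, the right side has the same value as for a bijective $q$, for which every $D_i$ is zero. Thus $\sum_iiD_i=0$.

Condition 1 gives $\sum_iu_i(u_i-i)=\delta_b^2/2$. So (4) becomes
$$\tfrac52\delta_b^2\le\sum_i(u_i-i)D_i\le\delta_b\|\Delta_q\|,$$
and therefore
$$\delta_b^2\le\tfrac4{25}\|\Delta_q\|^2. \tag{5}$$

It remains to relate $\delta_b$ to $\Delta_p$. Walk on the integers, starting at $0$. In round $t=1,\dots,h$, step up once for each $i$ with $u_i=t-1$, in increasing order of $i$, and then step down once. The up-step for $i$ starts at $i-u_i$. The down-step of round $t$ ends at $|\{i:u_i<t\}|-t$. This equals $\Delta_p(bh+t)$, because all five classes have size $h$.

The walk is closed, so it crosses each edge $\{k,k+1\}$ equally often in each direction. The starting points of up-steps and the endpoints of down-steps thus form the same multiset. Consequently
$$\delta_b^2=\sum_{t=1}^h\Delta_p(bh+t)^2.$$
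Summing (5) over the five values of $b$ proves (3). □

**Definition 4.** *A **margin system** has finitely many unknown 0/1 matrices on $X\times Y$, where $|X|=|Y|=n$, and finitely many row and column equations. A row equation is a fixed integer polynomial in $n$, the totals of the matrices and their row sums at $x$. It must vanish at every $x\in X$. Column equations are defined symmetrically.*

**Lemma 5.** *For every rank system there is a margin system such that, whenever $n=m^3$ and $5\mid m$, the margin system is solvable at $n$ if and only if the rank system is solvable at $(n,m)$.*

*Proof.* A fresh matrix whose column sums are never mentioned supplies an arbitrary function $X\to\{0,\dots,n\}$. Call this a *row variable*. Its sum over $X$ is available as the total of the matrix. Column variables are obtained symmetrically. Obtain $m$ and $h$ as totals of fresh matrices, subject to $m^3=n$ and $5h=n$.

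Represent ranks and bits by row variables, with $\beta(\beta-1)=0$ for each bit. The equations of the rank system are then row equations. It remains to force each rank $p$ to be a bijection onto $[n]$.

Introduce row bits $\chi_0,\dots,\chi_4$ and row variables $u,\bar u,w,e$, subject to
$$\sum_b\chi_b=1,\qquad u+\bar u=h-1,\qquad\prod_{k=0}^4(e-k)=0,\qquad p=h\sum_bb\chi_b+u=5w+e.$$
These say that $p\in[n]$, that $\chi_b$ indicates $X_b$, that $u=p\bmod h$ and that $w=\lfloor p/5\rfloor$. Introduce a fresh column variable $q$ with the same auxiliary variables.

We can now require that $p$ and $q$ support each other. Each instance of condition 3 takes one fresh matrix, one row equation and one column equation. Conditions 1 and 2 prescribe sums $\sum g$, where $g$ is a polynomial in the variables of one side and $0\le g\le n^2$. Impose $g=na+a'$ with fresh variables $a,a'$ on that side. Then $\sum g=n\sum a+\sum a'$ is expressed through totals, and it can be equated with the prescribed polynomial in $h$ after clearing denominators.

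By Lemma 4, these constraints are satisfiable exactly when $p$ is a bijection. □

**Theorem 2.** *Every $\Lambda\in$ NETIME is encoded by a one-shared MLN whose predicates all have type $X\times Y$, for two separate domains $X,Y$ of equal size.*

*Proof.* Take the margin system given by Lemmas 1, 2 and 5, with row equations $f$ and column equations $g$. Use one predicate per matrix, and put
$$\Phi=\sum_x\sum_fn\,f^2+\sum_y\sum_gn\,g^2. \tag{6}$$
This is a nonnegative integer, and it vanishes exactly on solutions.

Expand the first sum, writing each factor $n$ as the row sum of a matrix plus the row sum of its complement. Every monomial is then a product of at least one row sum and some totals. Its sum over $x$ counts the true groundings of a conjunction. That conjunction has a literal $\pm\mathtt A(x,y)$ with fresh $y$ for each row sum, and an atom with two fresh variables for each total. Only $x$ can be shared. The second sum is symmetric. □

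## 4 Extensions

We now allow any arity and any number of shared variables, and ask which *positions* may be shared.

### 4.1 Joins and Inversions

Call a predicate or atom *wide* if its arity is at least two. Suppose two wide atoms in a formula, with predicates $\mathtt R$ and $\mathtt S$, have a variable in common. They determine a *join* $(\mathtt R,\mathtt S,\sigma)$, where $\sigma$ sends the position of each common variable in the first atom to its position in the second. Both orders of the atoms count. The set $\operatorname{dom}\sigma$ is a *key* of $\mathtt R$. Unary atoms create no joins.

**Definition 5.** *The relations $\succ_{\mathtt R}$ on the positions of the wide predicates are the least ones satisfying these rules:*

- *(a) $i\succ_{\mathtt R}j$ if some key of $\mathtt R$ contains $i$ but not $j$.*
- *(b) $i\succ_{\mathtt R}j$ if some join $(\mathtt R,\mathtt S,\sigma)$ has $i,j\in\operatorname{dom}\sigma$ and $\sigma(i)\succ_{\mathtt S}\sigma(j)$.*

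*An **inversion** is a pair of positions with $i\succ_{\mathtt R}j$ and $j\succ_{\mathtt R}i$.*

**Example 2.** Non-shared MLNs have no joins. In two-variable MLNs, every key contains all positions. Both classes are therefore inversion-free. A one-shared MLN is inversion-free exactly when no predicate has two different keys. The formula
$$\mathtt{Takes}(s,c)\wedge\mathtt{Takes}(s,c')\wedge\mathtt{Hard}(c)\Rightarrow\mathtt{JobOffers}(s,k)$$
is inversion-free. Adding the formula $\mathtt{Teaches}(t,c)\wedge\mathtt{Takes}(s,c)$ creates an inversion.

### 4.2 Inversion-Free MLNs

**Lemma 6.** *In an inversion-free MLN, the positions of each wide predicate can be partitioned into ordered levels with the following property. For each join $(\mathtt R,\mathtt S,\sigma)$ there is a $t$ such that $\operatorname{dom}\sigma$ consists of the first $t$ levels of $\mathtt R$, and $\sigma$ maps them, in order, onto the first $t$ levels of $\mathtt S$.*

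*Proof.* We claim that if $i\succ j$ and $k$ is a third position, then $i\succ k$ or $k\succ j$. Use induction on the derivation of $i\succ j$. If rule (a) was used with key $K$, then $k\succ j$ when $k\in K$, and $i\succ k$ otherwise. If rule (b) was used and $k\notin\operatorname{dom}\sigma$, then $i\succ k$ by (a). In the remaining case, apply the induction hypothesis to $\sigma(i),\sigma(j),\sigma(k)$ and use (b).

Since $\succ$ is also asymmetric, it is a strict weak order. Take its classes of ties as the levels, greatest first. By (a), every key is a union of initial levels. By (b), applied to $\sigma$ and its inverse, every join is an order isomorphism between two keys. □

**Theorem 3.** *For a fixed inversion-free MLN, one can list in polynomial time every attainable vector $(N(f_i,\omega))_i$, together with the number of worlds attaining it and one such world. In particular, MAP inference and the partition function are liftable.*

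*Proof.* Split each formula into mutually exclusive conjunctions over its atoms. This creates no new joins.

Enumerate, for each domain, how many objects have each combination of unary truth values. There are polynomially many choices. By symmetry, we may fix one unary assignment for each choice and multiply the resulting counts by multinomial coefficients.

In a conjunction, the levels divide the variables of each wide atom into a sequence of *blocks*. By Lemma 6, any two of these sequences agree on an initial segment and have no other variables in common. The blocks thus form a tree below an empty root, and the variables of each wide atom are those on a path from the root. Make each variable that occurs only in unary atoms a singleton child of the root. Attach each wide literal to its last block, and each unary literal to the block of its variable.

Let $\alpha$ assign objects to the variables on the path to a block $B$. Let $N(B,\alpha)$ count the extensions of $\alpha$ to the blocks below $B$ that satisfy all literals attached at or below $B$. Then
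$$N(B,\alpha)=\mathbf 1[\text{the literals at }B\text{ hold under }\alpha]\prod_{B'\text{ child of }B}\ \sum_{\alpha'}N(B',\alpha'), \tag{7}$$
where $\alpha'$ ranges over the extensions of $\alpha$ to $B'$.

Let $a$ be the largest arity. An *address* is a sequence of at most $a$ sets, each containing at most $a$ objects. Under the prefix order, addresses form a tree of polynomial size. Store each wide ground atom at the sequence of sets of objects in its levels. Store each pair $(B,\alpha)$ at the sequence of images under $\alpha$ of the nonroot blocks on its path. Each address stores a bounded number of atoms and pairs. By induction using (7), $N(B,\alpha)$ depends only on wide atoms stored at or below its address.

The *state* of an address is the vector of its values $N(B,\alpha)$. This vector has bounded length and polynomially bounded entries, so there are polynomially many states. We tabulate the attainable states from the leaves upward, keeping multiplicities and witnesses.

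Each sum in (7) is a sum of contributions from child addresses, and each contribution is determined by that child's state. Different children have disjoint sets of atoms in their subtrees. We can therefore combine the children one at a time, tabulating the vector of partial sums. We then enumerate the truth values of the atoms stored at the address itself and apply (7). The state of the empty address gives the count of every conjunction. □

### 4.3 A Dichotomy

The liftability theorem of [14] restricts sharing but permits any weights, any number of predicates and self-joins. We define classes with the same freedoms.

**Definition 6.** *The **sharing class** of an MLN $\mathcal M$ consists of the MLNs built from arbitrary unary predicates and any number of copies of the wide predicates of $\mathcal M$, subject to one rule. Once copies are identified with their originals, every join must be either a join of $\mathcal M$ or $(\mathtt R,\mathtt R,\mathrm{id}_K)$ for a key $K$ of $\mathtt R$ in $\mathcal M$.*

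**Theorem 4.** *If $\mathcal M$ is inversion-free, MAP inference is liftable throughout its sharing class. Otherwise, every $\Lambda\in$ NETIME is encoded by a member of that class.*

*Proof.* A derivation of $i\succ j$ in a member of the class gives one in $\mathcal M$, after identifying copies and dropping the steps through identity joins. The first claim therefore follows from Theorem 3.

Now suppose $\mathcal M$ has an inversion. Joining its two derivations gives a chain
$$(\mathtt R_0,i_0,j_0),\ \dots,\ (\mathtt R_t,i_t,j_t)$$
with these properties:

- Consecutive predicates are related by a join that sends $i_s,j_s$ to $i_{s+1},j_{s+1}$.
- Some key $K$ of $\mathtt R_0$ contains $i_0$ but not $j_0$.
- Some key $K'$ of $\mathtt R_t$ contains $j_t$ but not $i_t$.

Give every domain size $n$, and take the margin system used in Theorem 2. For each of its matrices $A$, introduce copies $\mathtt A_0,\dots,\mathtt A_t$ of $\mathtt R_0,\dots,\mathtt R_t$. The energy has three parts, each a nonnegative integer in every world.

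*Markers.* For each domain introduce a unary marker $\mathtt C$, and add $(|\mathtt C|-1)^2$, where $|\mathtt C|$ counts the marked objects. If these terms vanish, each domain has exactly one marked object. Then $\mathtt A_s$ defines an $n\times n$ matrix: positions $i_s,j_s$ give the row and column, and all other positions hold marked objects.

*Links.* For each $A$ and $s<t$, take atoms of $\mathtt A_s$ and $\mathtt A_{s+1}$ that share variables according to the join in the chain. Add the number of groundings in which their truth values differ and all variables other than those at $i_s,j_s$ are marked. With unique markers, these terms vanish exactly when $\mathtt A_0,\dots,\mathtt A_t$ define the same matrix.

*Equations.* For a tuple $\kappa$ filling the positions in $K$, let $\rho_A(\kappa)$ count the true groundings of $\mathtt A_0$ that extend $\kappa$ and are marked outside $K\cup\{j_0\}$. Define $\rho_{\neg A}$ likewise, and put $\nu=\rho_A+\rho_{\neg A}$, which does not depend on $A$. Let $\theta_A$ count the true groundings of $\mathtt A_0$ that are marked outside $\{i_0,j_0\}$. Add
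$$\sum_\kappa\mathbf 1[\kappa\text{ is marked outside }i_0]\ \sum_f\nu\, f^2,$$
where each row equation $f$ is evaluated with $\nu,\rho_A,\theta_A$ in place of $n$, the row sums and the totals.

On expansion, each monomial counts the groundings of a conjunction in which any two wide atoms share either exactly the key $K$ or nothing. Treat the column equations symmetrically, using $\mathtt A_t$ and $K'$.

The resulting MLN lies in the sharing class. When the first two parts vanish, the third equals (6) on the matrices defined above. Conversely, any solution of the margin system gives zero energy: mark one object per domain, and let each $\mathtt A_s$ read $A$ at positions $i_s,j_s$. □

The theorem classifies sharing classes, and a hard class also has easy members. For instance, the Student MLN of [14] has an inversion, yet the single occurrence rule of Mittal et al. [11] lifts it.

### 4.4 Marginal Inference

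For inversion-free MLNs, Theorem 3 also gives the marginal of every ground atom. Add its predicate as a unit formula of weight zero, and divide the expected count by the number of groundings. On the other side of the dichotomy, even approximation fails. Unlike the quantifier-free reduction in [3], the following one uses weights that do not depend on the domain size.

**Corollary 1.** *Assume ETIME ≠ NETIME. Every sharing class with an inversion contains an MLN in which the marginal of one ground atom cannot be approximated in polynomial time within any fixed additive error below $1/2$. So does the class of one-shared MLNs without self-joins.*

*Proof.* Take an energy $\Phi$ from Theorem 4 or Theorem 1 for a set $\Lambda\in$ NETIME ∖ ETIME. Let $n$ be the largest domain size and $a$ the largest arity. Add a unary predicate over a one-element domain, and let $F\in\{0,1\}$ be its truth value. Use the energy
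$$\Phi'=n^{a+1}\big(2F\Phi+1-F\big).$$
To multiply a count by $F$, conjoin that atom. To multiply by a domain size, conjoin a fresh unary predicate on a fresh variable, once with each sign. Neither operation creates a shared variable or a self-join.

There are $2^{O(n^a)}$ worlds, with probabilities proportional to $e^{-\Phi'}$. Worlds with $F=0$ have energy $n^{a+1}$. If $r\in\Lambda$, some world with $F=1$ has energy $0$. Otherwise, all worlds with $F=1$ have energy at least $2n^{a+1}$. Hence $\Pr(F=1)$ tends to $1$ for $r\in\Lambda$ and to $0$ for $r\notin\Lambda$. □

## 5 Summary and Future Work

Assuming ETIME ≠ NETIME, the liftability of non-shared MLNs does not survive a single shared variable, even in two-literal clauses without self-joins. Degree counts suffice to force linear orders, and competition for ranks suffices to simulate computation. For sharing classes, inversions mark the exact boundary for both MAP and marginal inference.

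Our hard MLNs have many predicates, and the least number needed is open. Other open problems are to allow atoms such as $\mathtt R(x,x)$, and to classify join patterns that are not closed under self-joins on their keys, where the single occurrence rule supplies further liftable cases.
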